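# Counting Depth of Finite-Valued Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Dawar and Wang classified finite-valued constraint satisfaction problems by the number of variables that counting logic needs to determine the optimum. We ask how deeply the quantifiers must be nested when the number of variables is a constant $k\ge 3$. For every finite-valued language, either the depth is bounded, or it is $\Theta(n)$ on instances with $n$ variables and constraints, or no depth suffices.

Measured against the bit-length $N$ of the instance, the middle case can be much smaller. For languages that are submodular on a distributive lattice, three variables and depth $O(\sqrt N\log^{5/2}N)$ suffice. Unless the depth is bounded, $\Omega(\sqrt N)$ is necessary for every fixed $k$. This determines the depth, up to logarithmic factors, for all Boolean and all conservative languages, and in particular for minimum cut.

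Finally, for every language solved by the basic linear programming relaxation, depth $O((b+\log n)\log n)$ suffices on instances with $b$-bit weights and colour classes of bounded size.

## 1 Introduction

A finite-valued constraint satisfaction problem (VCSP) asks for the optimum of a weighted sum of functions taken from a fixed language $\Gamma$. Thapper and Živný [21] showed that such a problem is either solved by its basic linear programming relaxation (BLP) or is NP-hard. Dawar and Wang [8] studied the same boundary in logic. On the tractable side, a constant number of variables determines the optimum in first-order logic with counting. On the other side this number, the *counting width*, is linear, and they deduce a linear lower bound for the Lasserre hierarchy.

Counting width makes no distinction among the tractable languages. Their optima are defined by a fixed-point computation which folds a linear program along a partition of its variables and refines the partition whenever it proves too coarse [1, 8]. We ask how much of this iteration is necessary. The appropriate measure is quantifier depth. It corresponds to the number of rounds of the Weisfeiler–Leman algorithm [5] and is closely related to the depth of symmetric circuits [7]. It charges for telling elements apart, while computation on the resulting ordered quotient is free.

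We first show that the tractable languages fall into two classes. Those that reduce to sums of unary functions have bounded depth. All others need depth linear in the number $n$ of variables and constraints.

The instances that prove this lower bound have weights with $\Theta(n)$ bits, so their length is $N=\Theta(n^2)$. Our main theorem shows that, for submodular languages, no substantially shorter instances can do the same: depth $\tilde O(\sqrt N)$ always suffices. With $b$-bit weights this is $\tilde O(\sqrt{nb})$.

The known upper bound comes from the invariance of the BLP under colour refinement [3, 11], and it is $O(n)$. Interior-point methods [19] and the flow algorithm of Goldberg and Rao [9] take about $\sqrt n$ iterations for each bit. Even at logarithmic depth per iteration they would give $\tilde O(b\sqrt n)$, which is no improvement once $b\ge\sqrt n$. Our bound puts the precision under the square root as well.

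Lower bounds on depth go back to Immerman [15] and were strengthened by Berkholz and Nordström [4]. Closest to ours is the work of Grohe, Lichter and Neuen [12], who obtain linear depth for every fixed number of variables from layered systems of linear equations. Our lower bound uses a variant of their idea, together with the geometrically decreasing weights of the P-completeness proof for maximum flow [10]. What we add on this side is the classification of the languages to which the bound applies.

The square-root bound rests on a trade-off. Suppose that $O(\log n)$ rounds of refinement split only $d$ arcs of a residual network away from the bulk of their classes. We show that the folded network then supplies an invariant step that closes an $\Omega(1/(d+1))$ fraction of the duality gap. Thus each stage makes substantial progress either on the partition or on the optimum.

Section 2 fixes definitions and Section 3 states the results. The lower bound is proved in Section 4, and the upper bounds in Sections 5 and 6.

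## 2 Background

**Notation.** We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. For a vector $y$ and a set $X$ of indices, $y(X)=\sum_{i\in X}y_i$. Implied constants may depend on $\Gamma$ and on the number $k$ of logical variables. A tilde hides polylogarithmic factors.

### 2.1 Constraint satisfaction problems

A *finite-valued language* over a finite domain $D$ is a finite set $\Gamma$ of functions $f:D^{\mathrm{ar}(f)}\to\mathbb Z_{\ge0}$. An *instance* $I=(V,C)$ consists of variables $V$ and constraints $c=(\bar v_c,f_c,w_c)$. Here $f_c\in\Gamma$, the scope $\bar v_c$ is a tuple of variables, and $w_c$ is a non-negative integer weight. We put
$$\mathrm{Opt}(I)=\min_{h:V\to D}\ \sum_{c\in C}w_c\,f_c(h(\bar v_c)).$$
The maximization problems of [8] take this form on subtracting each function from a constant.

The *size* of $I$ is $|V|+|C|$. Its *length* is $|V|$ plus the total number of binary digits in its weights, each weight having at least one digit.

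The BLP of $I$ has non-negative unknowns $\lambda_{c,x}$ and $\mu_{v,a}$. It minimizes $\sum_{c,x}w_cf_c(x)\lambda_{c,x}$ subject to
$$\sum_{x:\,x_i=a}\lambda_{c,x}=\mu_{(\bar v_c)_i,\,a}\quad\text{for all }c,i,a,\qquad\quad \sum_a\mu_{v,a}=1\quad\text{for all }v.$$
The BLP *solves* $\Gamma$ if its value equals $\mathrm{Opt}(I)$ for every instance.

**Definition 1.** A set $D'\subseteq D$ is *sufficient* if every instance has an optimal assignment with values in $D'$.

- $\Gamma$ is *separable* if, on some sufficient set, every $f\in\Gamma$ is a sum of unary functions.
- $\Gamma$ is *submodular* if some sufficient set carries a distributive lattice on which every $f\in\Gamma$ satisfies $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$.

For example, the language of minimum $s$–$t$ cut is submodular and not separable.

A language is *Boolean* if $|D|=2$, and *conservative* if it contains all $\{0,1\}$-valued unary functions. If such a language is solved by the BLP, then it is submodular, and the lattice can be taken to be a chain [6, 16, 17, 21].

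### 2.2 Logic

An instance is represented by a structure whose elements are its variables, its constraints and the linearly ordered bit positions of its longest weight. Unary relations give the function of each constraint. Binary relations give the $i$-th variable of its scope and the bits of its weight. In [8] a whole scope is recorded in one relation. When $k$ exceeds the maximum arity, this difference affects depths only by an additive constant.

We write $I\equiv^k_t J$ if $I$ and $J$ satisfy the same sentences of first-order logic with counting quantifiers that have $k$ variables and quantifier depth at most $t$.

**Definition 2.** The *counting depth* $\rho_{\Gamma,k}(n)$ is the least $t$ such that $I\equiv^k_tJ$ implies $\mathrm{Opt}(I)=\mathrm{Opt}(J)$ for all instances $I,J$ of size at most $n$. It is $\infty$ if there is no such $t$. We define $\hat\rho_{\Gamma,k}(N)$ in the same way for instances of length at most $N$.

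For lower bounds we use Hella's bijective game with $k$ pairs of pebbles [13]. In each round Spoiler picks up a pair, Duplicator chooses a bijection between the universes, and Spoiler places the pair on an element and its image. If Duplicator can ensure for $t$ rounds that the pebbles define a partial isomorphism, then $I\equiv_t^kJ$.

For upper bounds we use three variables. The *$t$-type* of an element, or of a pair of elements, is the set of three-variable formulas of depth at most $t$ that it satisfies. A bit position is identified by counting its predecessors, so the $2$-type of a constraint determines its function and weight. The *colour classes* of an instance are the classes of variables and constraints with equal $4$-types.

Our vectors and matrices are indexed by *items*. An item is either an element together with a label from a fixed finite set, or a label alone. The type of an item, or of a pair of items, consists of the labels and the type of the underlying elements. A vector, matrix, set or partition is *$t$-invariant* if its value at an index depends only on the $t$-type of that index. The dependence need not be computable or uniform in the instance.

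**Proposition 3** (cf. [18]). *Transposes and entrywise functions of $t$-invariant matrices are $t$-invariant. A product of $j$ such matrices is $(t+\lceil\log_2j\rceil)$-invariant.*

*Proof.* The first statement is immediate. The $(t+1)$-type of $(x,y)$ determines how many $z$ give $(x,z)$ and $(z,y)$ any prescribed pair of $t$-types. It therefore determines $\sum_zA_{xz}B_{zy}$. Longer products are bracketed as balanced trees. ∎

## 3 Main result

The first theorem refines the counting width dichotomy to a trichotomy.

**Theorem 4.** *Let $\Gamma$ be a finite-valued language and let $k\ge3$ be fixed. Exactly one of the following holds.*

1. *$\Gamma$ is separable, and $\rho_{\Gamma,k}(n)\le4$.*
2. *$\Gamma$ is solved by the BLP but is not separable, and $\rho_{\Gamma,k}(n)\in\Theta(n)$.*
3. *$\Gamma$ is not solved by the BLP, and $\rho_{\Gamma,k}(n)=\infty$ for all large $n$.*

The main theorem determines the depth of submodular languages in terms of length.

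**Theorem 5.** *Let $\Gamma$ be submodular and not separable, and let $k\ge 3$ be fixed. Then*
$$\hat\rho_{\Gamma,k}(N)\in\Omega(\sqrt N)\qquad\text{and}\qquad\hat\rho_{\Gamma,k}(N)\in O(\sqrt N\log^{5/2}N).$$

**Corollary 6.** *For a Boolean or conservative language and fixed $k\ge3$, the function $\hat\rho_{\Gamma,k}(N)$ is bounded, or is $\tilde\Theta(\sqrt N)$, or is eventually infinite.*

When colour classes are small, the depth is governed by the precision alone, up to logarithmic factors. This holds for all tractable languages.

**Theorem 7.** *Let $\Gamma$ be solved by the BLP. On instances of size at most $n$ with $b$-bit weights and colour classes of size at most $s$, three variables and depth $O(s^2(b+\log n)\log n)$ determine the optimum. If $\Gamma$ is not separable, then for every fixed $k$ there is a constant $s$ for which $k$ variables need depth $\Omega(\min(n,b))$ on these instances.*

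All the finite lower bounds come from one construction.

**Lemma 8.** *Let $\Gamma$ be non-separable and let $k$ be fixed. For every $t\ge1$ there are instances $I\equiv^k_tJ$ with different optima. They have size $O(t)$, weights of $O(t)$ bits, and colour classes of size $O(1)$.*

These instances have length $O(t^2)$, which gives the lower bound of Theorem 5.

For the third case of Theorem 4 we use the result of Dawar and Wang [8] that a language not solved by the BLP has counting width $\Omega(n)$. It implies that, for every $k$, some two instances with different optima satisfy the same $k$-variable sentences. The three cases exclude one another because their depths differ. It remains to prove Lemma 8 and the upper bounds.

## 4 Depth lower bounds

In this section $\Gamma$ is not separable. We restrict it to a minimal sufficient set, which changes no optimum, and call that set $D$.

### 4.1 Simulating cuts

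Call a function *available* if it is a non-negative integer combination of functions from $\Gamma$ in which arguments may be identified or fixed to constants. Parts (a) and (b) of the next lemma, and the connectivity argument in (c), follow ideas from [21]. We include a direct proof.

**Lemma 9.**

*(a) There is an instance $P$ with variable set $D$ for which the identity is optimal and every optimal assignment is a permutation preserving each $f\in\Gamma$.*

*(b) For each $a\in D$, some available unary function $u_a$ has its unique minimum at $a$.*

*(c) There are two-element sets $\{a_0,a_1\}$ and $\{b_0,b_1\}$, each the set of minima of an available unary function, an available binary function $\psi$, and an integer $\gamma>0$, such that $\psi(a_i,b_j)+\gamma ij$ is affine in $(i,j)\in\{0,1\}^2$.*

*Proof.* (a) Let $A$ have a row for each map $\pi:D\to D$, a column for each pair $(f,\bar a)$, and entries $f(\pi\bar a)-f(\bar a)$. Tucker's theorem [22] gives rational vectors $w,\omega\ge0$ with
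$$Aw\ge0,\qquad \omega^TA\le0,\qquad \omega+Aw>0.$$
Scale $w$ to be integral and use it as the weights of $P$. The identity is optimal, and every optimal $\pi$ has $\omega_\pi>0$. Normalizing $\omega$ to a probability distribution, we have
$$\mathbb E_{\pi\sim\omega}\,f(\pi\bar a)\le f(\bar a)\qquad\text{for all }f,\bar a.\tag{1}$$
Hence composing an optimal assignment of any instance with a map in the support of $\omega$ gives another optimal assignment. By minimality of $D$, these maps are permutations.

Consider an orbit of tuples under the group they generate. By (1), the tuples that minimize $f$ within the orbit form a set closed under the support of $\omega$. So $f$ is constant on the orbit.

(b) Fix every variable of $P$ other than $a$ to itself, and discard the terms that become constant. Any value other than $a$ for the remaining variable gives a non-injective assignment, which is not optimal.

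(c) Let $p_a=(u_c(a))_{c\in D}$ and $Q=\mathrm{conv}\{p_a:a\in D\}+\mathbb R_{\ge0}^D$. For small $\varepsilon>0$, the functional $x_a+\varepsilon\sum_cx_c$ is minimized over $Q$ only at $p_a$. So the $p_a$ are distinct and are exactly the vertices of $Q$.

The vertices and bounded edges of a pointed polyhedron form a connected graph. Each bounded edge $p_ap_{a'}$ is the set of minima of a functional with non-negative integer coefficients. Thus $\{a,a'\}$ is the set of minima of an available unary function.

Some $f\in\Gamma$ is not a sum of unary functions. Fixing all but two of its arguments suitably gives a function $\psi$ with a non-zero mixed difference
$$\psi(a,b)-\psi(a',b)-\psi(a,b')+\psi(a',b').$$
This difference telescopes along paths from $a$ to $a'$ and from $b$ to $b'$ in the graph of $Q$. It is therefore non-zero for some pair of edges. Name their ends so that it is negative. ∎

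Now let $H(\xi)$ be a quadratic polynomial in $0$–$1$ variables, with integer coefficients and no constant term. Suppose the variables are of two kinds, and that each product joins variables of different kinds and has a negative coefficient. We turn $H$ into an instance as follows.

- Represent the two kinds of variables by the values $\{a_0,a_1\}$ and $\{b_0,b_1\}$ respectively.
- On $\{a_0,a_1\}$ the functions $u_{a_0},u_{a_1}$ have integer slopes of opposite signs, and likewise $u_{b_0},u_{b_1}$ on $\{b_0,b_1\}$. Let $\Delta>0$ be a common multiple of the four slopes.
- Represent a product with coefficient $-w$ by $\psi$ with weight $\Delta w$. Use the four unary functions to correct the linear terms to those of $\Delta\gamma H$.
- Confine each variable to its two values, using the function from (c) with a weight exceeding the total cost range so far.
- Replace constants by the variables of one copy of $P$, whose weights are multiplied by a number exceeding the range of everything else. By (a), some optimal assignment is the identity on this copy.

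The optimum is $\kappa+\Delta\gamma\min H$, where $\kappa$ is the cost of the assignment representing $\xi=0$. Each variable and each product contributes $O(1)$ constraints. All weights are polynomially bounded in the number of terms of $H$ and its largest coefficient.

### 4.2 The instances

Fix $k$ and $t$, and put $\ell=2kt+1$. Since free groups are residually finite, there is a finite group $G$ with two elements $\alpha,\beta$ that satisfy no non-empty reduced relation of length at most $2k+2$.

The *base graph* has vertices $(i,g)$ for $0\le i\le\ell$ and $g\in G$. For $i<\ell$ it has edges from $(i,g)$ to $(i+1,g\alpha)$ and to $(i+1,g\beta)$. We call $i$ the *layer* of $(i,g)$. Any $2k+2$ vertices induce a forest in the underlying undirected graph.

Give each edge $e$ a *slope* $\eta_e\in\mathbb F_5$, determined by its generator and the parity of its layer, so that edges with a common vertex have different slopes. For $x\in\mathbb F_5^2$ write $x[e]=x_1+\eta_ex_2$. Any values on two edges at a vertex are taken by exactly one $x$.

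We define a monotone circuit with gates $X_{v,x}$ and $Y_{e,a}$, where $v$ is a vertex, $e$ an edge, $x\in\mathbb F_5^2$ and $a\in\mathbb F_5$. In layer $0$, the gate $X_{v,x}$ is an input, true exactly when $x=0$. The other gates are
$$Y_{e,a}=\bigvee_{x:\,x[e]=a}X_{u,x},\qquad\quad X_{v,x}=Y_{e,x[e]}\wedge Y_{e',x[e']}.$$
On the left, $u$ is the tail of $e$. On the right, $e$ and $e'$ are the edges entering $v$. By induction on the layer, a gate is true exactly when its second index is $0$. The wires are indexed by triples $(v,x,e)$ with $e$ incident to $v$, and such a wire joins $X_{v,x}$ with $Y_{e,x[e]}$.

Regard each gate $g$ as a threshold gate. Its threshold $\theta_g$ is $0$ for a true input, $1$ for a false input or a disjunction, and $2$ for a conjunction. If $g$ is at distance $j\le2\ell$ from the inputs, let $\omega_g=20^{2\ell+1-j}$. Put
$$H(\xi)=\sum_g\omega_g\,\xi_g\Bigl(2\theta_g-1-2\sum_{h\text{ feeds }g}\xi_h\Bigr).$$
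Fix a vertex $v^*$ in layer $\ell$ and some $x^*\neq0$. Obtain $H_I$ from $H$ by subtracting the variable of $X_{v^*,0}$, and $H_J$ by subtracting that of $X_{v^*,x^*}$.

Suppose $\xi_g$ disagrees with the value that $g$ computes from its inputs. Flipping $\xi_g$ lowers the term of $g$ by at least $\omega_g$. Since $g$ feeds at most five gates, the other terms rise by at most $10\omega_g/20+1<\omega_g$. So both polynomials are minimized by the correct evaluation of the circuit, and $\min H_I=\min H_J-1$.

Let $I$ and $J$ be the instances obtained from $H_I$ and $H_J$ by Section 4.1, with the same large weights in both. They differ only by exchanging the weights of the unary terms on two $X$-gates. Hence $\kappa$ is the same for both, and their optima differ.

Both instances have size $O(t)$ and weights of $O(t)$ bits. The $3$-type of a gate variable determines the $O(1)$ weights of its constraints. One of these is a wire weight, so only $O(1)$ layers are compatible with that type. Each layer has $O(1)$ gates, and every constraint outside $P$ contains a gate variable. The colour classes therefore have size $O(1)$.

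### 4.3 Duplicator's strategy

Call a set of base vertices *closed* if no vertex outside it has two neighbours in it. Let $\mathrm{cl}(S)$ be the least closed superset of $S$.

If $|S|\le k+1$, then $|\mathrm{cl}(S)|\le2k+1$. Indeed, as long as at most $2k+2$ vertices are involved, each vertex that has to be added joins two components of a forest. This can happen at most $k$ times.

A *shift* on a set $S$ assigns a vector $z_v\in\mathbb F_5^2$ to each $v\in S$, so that $z_u[e]=z_v[e]$ for every edge $e=uv$ inside $S$.

**Lemma 10.** *Let $S\subseteq S'$, with $S$ closed and $|S'|\le2k+1$. A shift on $S$ that vanishes below layer $i$ extends to a shift on $S'$ that vanishes below layer $i-2k$.*

*Proof.* Treat the components of $S'$ separately. If a component carries no non-zero value, extend by zero. Any other component lies in layers at least $i-2k$. Its new vertices induce a forest, so we can order them so that each has at most one earlier new neighbour. Each also has at most one neighbour in $S$. Thus each new vertex in turn must satisfy at most two equations, and these have a solution because their slopes differ. ∎

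*Proof of Lemma 8.* It remains to show that $I\equiv^k_tJ$.

Let $v$ be the *home* of the gates $X_{v,x}$, of the wires $(v,x,e)$, and of the gates $Y_{e,a}$ for edges $e$ with tail $v$. A vector $z_v$ permutes these objects by
$$X_{v,x}\mapsto X_{v,x+z_v},\qquad (v,x,e)\mapsto(v,x+z_v,e),\qquad Y_{e,a}\mapsto Y_{e,a+z_v[e]}.$$
It permutes the corresponding variables and constraints in the same way. Elements of $P$ and bit positions are always mapped to themselves.

Let $S$ consist of $v^*$ and the homes of the pebbled elements. Duplicator maintains a shift $z$ on $\mathrm{cl}(S)$ such that:

- $z_{v^*}=x^*$;
- $z$ maps each pebbled element of $I$ to its partner in $J$;
- after $j$ rounds, $z$ vanishes below layer $\ell-2kj$.

When a pair of pebbles is picked up, she restricts $z$ to the closure of the smaller set $S$. For each base vertex $v$ she then chooses an extension to $\mathrm{cl}(S\cup\{v\})$ by Lemma 10, and permutes the elements with home $v$ according to that extension. Together these permutations form her bijection. Once Spoiler has placed the pebbles, she keeps the extension chosen for their home.

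For $t$ rounds the shift vanishes in layer $0$, and at $v^*$ it maps $X_{v^*,0}$ to $X_{v^*,x^*}$. So the functions and weights of pebbled constraints are preserved.

Incidences between elements with the same home are preserved, as are incidences with the variables of $P$. The only others are between a wire $(v,x,e)$ and a gate $Y_{e,a}$ whose home is the tail $u$ of $e$. These are incident exactly when $x[e]=a$. If both are pebbled, then $z_u[e]=z_v[e]$, and this condition is preserved too. ∎

## 5 Invariant solutions of the linear program

This section proves the upper bounds in Theorems 4 and 7.

If $\Gamma$ is separable on $D'$, write $f_c(x)=\sum_if_{c,i}(x_i)$ there. Then
$$\mathrm{Opt}(I)=\sum_{v\in V}\ \min_{a\in D'}\sum_{(c,i):\,(\bar v_c)_i=v}w_cf_{c,i}(a).$$
Each summand is determined by the $3$-type of $v$, so depth $4$ suffices. For the remaining bounds we transfer solutions between instances.

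**Proposition 11.** *Let $t\ge2$ and $I\equiv^3_{t+2}J$. If the BLP of $I$ has a $t$-invariant feasible solution, then the BLP of $J$ has a feasible solution of the same value.*

*Proof.* The two instances have equally many elements of each $(t+1)$-type. Copy the solution to $J$ according to $t$-types. The $(t+1)$-type of a constraint determines its function, its weight and the $t$-types of the variables in its scope. So the equations and the value are preserved. ∎

*Proof of Theorem 4.* Only the upper bound in the second case is left, and the argument is the standard one [3, 11]. For some $t$ with $2\le t\le n+2$, the $t$-types and the $(t+1)$-types induce the same partition of $V\cup C$. For each class of constraints and each position $i$, the $i$-th entries of their scopes then cover one class of variables uniformly.

Averaging an optimal BLP solution over the classes therefore gives a $t$-invariant optimal solution. Applying Proposition 11 in both directions yields $\rho_{\Gamma,3}(n)\le n+4$. ∎

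*Proof of Theorem 7.* The lower bound is Lemma 8. For the upper bound we may assume $s\le n$. Write the BLP as $\min\{c^Tx:Ax=p,\ x\ge0\}$. Let $x^*$ be an optimal solution. Let $x^\circ$ be the feasible solution in which all distributions are uniform. Its entries are at least a constant $\delta>0$.

Put $t_j=4+j\lambda$, where $\lambda=O(\log n)$ is fixed below. Let $\Pi_j$ be the partition of the unknowns by $t_j$-types. Let $W_j$ be the least space that contains the all-ones vector and is closed under $A^TA$ and under restriction to each class of $\Pi_j$. It is spanned by products of $O(n)$ of these operators applied to the all-ones vector. By Proposition 3 we can choose $\lambda$ so that all vectors of $W_j$ are $t_{j+1}$-invariant.

Let $Q_j$ be the orthogonal projection onto $W_j$. It commutes with the operators just named, because they are symmetric and preserve $W_j$. In particular it preserves $\ker A=\ker A^TA$. It also fixes $x^\circ$ and $c$. Hence
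$$AQ_jx^*=p\qquad\text{and}\qquad c^TQ_jx^*=c^Tx^*.$$
The vectors $Q_jx^*$ may have negative entries. We cancel these by taking a geometrically weighted sum.

Fix a coordinate, and let $K_0\supseteq K_1\supseteq\cdots$ be its classes in $\Pi_0,\Pi_1,\dots$. Call $j$ *splitting* if $K_{j+1}\ne K_j$. There are fewer than $s$ splitting indices.

- If $j$ is not splitting, every vector of $W_j$ is constant on $K_j$. Our coordinate of $Q_jx^*$ is then $x^*(K_j)/|K_j|$, which is at least $x^*(K_j)/s$.
- If $j$ is splitting, the coordinate is at least $-\|x^*|_{K_j}\|_2\ge-x^*(K_j)$.

Put $L=4s^2$ and $\omega_j=(1+1/L)^j$, and consider our coordinate of $\sum_{j=0}^T\omega_jQ_jx^*$.

Let $j\ge L$ be splitting. At least $3s^2$ of the preceding $L$ indices are not splitting, and each of them has weight at least $\omega_j/3$. Together they contribute at least $s\,\omega_jx^*(K_j)$. So the negative contribution of $j$ is at most a $1/s$ fraction of the total contribution of the non-splitting indices. That total therefore covers all splitting indices $j\ge L$ at once.

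The splitting indices below $L$ contribute at least $-3s^2$ in total, since $x^*\le1$. With $\omega_\circ=3s^2/\delta$, the vector
$$x=\frac{\omega_\circ x^\circ+\sum_{j\le T}\omega_jQ_jx^*}{\omega_\circ+\sum_{j\le T}\omega_j}$$
is thus feasible and $t_{T+1}$-invariant. Its value exceeds $\mathrm{Opt}(I)$ by at most $\omega_\circ c^Tx^\circ/\omega_T=O(s^2n2^b)/\omega_T$. This is less than $1$ for some $T=O(s^2(b+\log n))$.

If $I$ and $J$ are equivalent at depth $t_{T+1}+2$, Proposition 11 gives $\mathrm{Opt}(J)<\mathrm{Opt}(I)+1$. Integrality and the same argument for $J$ give equality. ∎

## 6 The square-root bound

We now prove the upper bound of Theorem 5, in which colour classes are unrestricted. We build an invariant dual solution by repeated augmentation in a residual network.

### 6.1 Certificates

We first pass to set functions by a standard encoding (see [20]). Restrict $\Gamma$ to its distributive lattice, and let $E$ be the set of join-irreducible elements. Let $\mathrm{rk}(a)$ be the number of members of $E$ that are at most $a$. This function is modular.

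For $X\subseteq\{1,\dots,\mathrm{ar}(f)\}\times E$, let $\bar X$ be the tuple whose $i$-th entry is the join of $\{e:(i,e)\in X\}$. Choose an integer $M\ge0$ for which $f(x)+M\sum_i\mathrm{rk}(x_i)$ is monotone, and put
$$\hat f(X)=f(\bar X)+M\Bigl(\sum_i\mathrm{rk}(\bar X_i)-|X|\Bigr).$$
Since $\overline{X\cup Y}=\bar X\vee\bar Y$ and $\overline{X\cap Y}\le\bar X\wedge\bar Y$, the function $\hat f$ is submodular. Moreover $\hat f(X)\ge f(\bar X)$, with equality if $X$ is downward closed in each position.

Call the items in $V\times E$ *nodes*. The *ports* of a constraint $c$ are the items $(c,i,e)$, and such a port is *attached* to the node $((\bar v_c)_i,e)$. Let $R$ be a constant bounding the number of ports of a constraint. Define $\phi_c=w_c(\hat f_c-\hat f_c(\emptyset))$ on sets of ports of $c$.

For a set $S$ of nodes, let $S_c$ be the set of ports of $c$ attached to $S$. For $C'\subseteq C$ put $\Phi_{C'}(S)=\sum_{c\in C'}\phi_c(S_c)$. Then
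$$\mathrm{Opt}(I)=\sum_{c\in C}w_c\hat f_c(\emptyset)+\min_S\Phi_C(S).\tag{2}$$

**Definition 12.** A *certificate* for $C'$ is a real vector $y$ on the ports of $C'$ such that, for each $c\in C'$, we have $y(X)\le\phi_c(X)$ for all sets $X$ of ports of $c$, with equality for the full set.

For a node $z$, let $y_z$ be the sum of $y$ over the ports attached to $z$. The *value* of $y$ is $\mathrm{val}(y)=-\sum_zy_z^-$, and its *gap* is $\min_S\Phi_{C'}(S)-\mathrm{val}(y)$.

Writing $g_c=\phi_c-y$, we have
$$\Phi_{C'}(S)-\mathrm{val}(y)=\sum_{c\in C'}g_c(S_c)+\sum_{z\in S}y_z^++\sum_{z\notin S}y_z^-,\tag{3}$$
so the gap is non-negative.

By submodularity, the successive increments of each $\phi_c$ along a fixed order of its ports form a certificate. We call it the *greedy* certificate. It is $2$-invariant, and its entries at $c$ are $O(w_c)$.

The *residual network* of $y$ consists of a source $\sigma$, a sink $\tau$, and the nodes to which ports of $C'$ are attached. It has the following arcs:

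- an arc from $\sigma$ to each node $z$, of capacity $y_z^-$;
- an arc from each node $z$ to $\tau$, of capacity $y_z^+$;
- for distinct ports $p,p'$ of a constraint $c\in C'$, an arc $(p,p')$ from the node of $p$ to that of $p'$, of capacity $\min\{g_c(X):p\in X,\ p'\notin X\}$.

We write $u$ for the capacities. The set of arcs does not depend on $y$, and its size is $m=O(|C'|)$.

For a non-negative function $h$ on the arcs, not necessarily a flow, let
$$\mathrm{gain}(h)=\mathrm{out}_h(\sigma)-\sum_{z\ne\sigma,\tau}\bigl|\mathrm{in}_h(z)-\mathrm{out}_h(z)\bigr|.$$
The next proposition approximates the residual functions by cuts, as Axiotis et al. [2] do.

**Proposition 13.** *The maximum flow value of the residual network is at least the gap of $y$. If $0\le h\le u$, then*
$$y'_p=y_p+R^{-2}\sum_{p'}\bigl(h(p,p')-h(p',p)\bigr)$$
*defines a certificate with $\mathrm{val}(y')\ge\mathrm{val}(y)+\mathrm{gain}(h)/R^2$.*

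*Proof.* The function $g_c$ is non-negative and submodular, so it is subadditive under both unions and intersections. It vanishes on the empty set and on the full set. Let $X_{pp'}$ attain the minimum that defines $u(p,p')$. Any other set $X$ of ports equals $\bigcup_{p\in X}\bigcap_{p'\notin X}X_{pp'}$, and hence
$$g_c(X)\le\sum_{p\in X,\ p'\notin X}u(p,p').$$
By (3), every cut has capacity at least the gap.

Each of the at most $R^2$ terms in this sum is at most $g_c(X)$. So $y'(X)-y(X)\le g_c(X)$, while the sum over all ports of $c$ is unchanged. Thus $y'$ is a certificate.

The number $y'_z$ differs from $y_z+(h(\sigma,z)-h(z,\tau))/R^2$ by $|\mathrm{in}_h(z)-\mathrm{out}_h(z)|/R^2$. By the capacity bounds, the negative part of the latter expression is $y_z^--h(\sigma,z)/R^2$. Summing over $z$ gives the bound on the value. ∎

### 6.2 Folding the residual network

The following lemma is the trade-off described in the introduction. It combines the folding of [1] with the distinction between large and small capacities made in [9].

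**Lemma 14.** *Suppose the residual network has maximum flow value $F>0$. Let $\Pi$ be a $t$-invariant partition of its arcs, with $u$ constant on each class. Then there are an integer $d\ge0$, a $(t+O(\log m))$-invariant refinement $\Pi'$ of $\Pi$, and a function $0\le h\le u$ constant on the classes of $\Pi'$, such that:*

1. *at least $d$ arcs have a class in $\Pi'$ that is at most half as large as their class in $\Pi$;*
2. *$\mathrm{gain}(h)\ge F/(200(d+1))$.*

*Proof.* Add two dummy arcs, one entering $\sigma$ and one leaving $\tau$, each forming a class of its own. For a positive integer $K$, call an original arc *$K$-thick* if its capacity is at least $F/K$. A pair of arcs $(a,a')$ is a *$K$-link* if a possibly empty path of $K$-thick arcs leads from the head of $a$ to the tail of $a'$.

*Refining.* Let $q=\lceil2\log_2(m+2)\rceil+1$ and $\Pi_0=\Pi$. Two arcs in a class of $\Pi_i$ stay together in $\Pi_{i+1}$ if, for every $K$ and every class $Y$ of $\Pi_i$, they have equally many $K$-links to $Y$ and equally many from $Y$.

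For each class $X$ of $\Pi$ choose a chain $X=X_0\supseteq X_1\supseteq\dots\supseteq X_q$, where $X_{i+1}$ is a largest class of $\Pi_{i+1}$ inside $X_i$. The arcs in the sets $X_q$ *survive*. Let $d$ be the number of arcs that do not. Each of them falls at some step into a part other than the chosen largest one, so its class is at least halved.

From now on fix $K=20(d+1)$ and drop it from the terminology. Call an arc *thin* if it is not thick. In particular the dummy arcs are thin. Each class of $\Pi$ is wholly thick or wholly thin.

*Folding.* Call a thin class $X$ *adjacent* to a thin class $Y$ if there is a link in $X_q\times Y_q$. A *route* is a sequence of distinct thin classes, each adjacent to the next, that leads from the first dummy to the second.

Deleting the thin arcs that do not survive removes capacity at most $dF/K\le F/2$. A flow of value $F/2$ therefore remains. Decompose it into paths. For each path, record the classes of its thin arcs, and cut out the segment between any two occurrences of the same class.

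This gives a weighting of the routes with total weight $F/2$. For each non-dummy thin class $X$, the weight $g(X)$ of the routes through $X$ satisfies
$$g(X)\le|X_q|\,u_X,\tag{4}$$
where $u_X$ is the common capacity of its arcs. Among all weightings of total weight $F/2$ that satisfy (4), choose one minimizing $\sum_Xg(X)$. Let $g(X,Y)$ be the weight of the routes in which $Y$ immediately follows $X$.

*Unfolding.* Put $h_0(a)=g(X)/|X_q|$ for each thin class $X$ and each $a\in X_q$. Put $h_0=0$ on the other thin arcs. We define $h_0$ on thick arcs by sending flow along links.

Fix a pair with $g(X,Y)>0$, and let $e_i$ be the number of links in $X_i\times Y_i$. Then $(m+2)^2\ge e_0\ge\dots\ge e_q\ge1$. So there is an $i$ with $1\le i\le q-1$ and $e_{i-1}\le2e_i$. For every link in $X_q\times Y_q$, send the amount $g(X,Y)/e_i$, divided equally among the shortest thick paths that realize the link. On a thick arc, $h_0$ is the total amount sent through it.

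*The imbalance.* Keep $X$, $Y$ and $i$ as above. All arcs of $X_q\subseteq X_{i+1}$ have equally many links to $Y_i$, hence at most $e_i/|X_q|$ each. So each of them sends at most $g(X,Y)/|X_q|$ towards $Y$. Summing over $Y$, an arc $a$ sends at most $h_0(a)$. Symmetrically, it receives at most $h_0(a)$.

Next we bound the shortfall. Put $\varepsilon_X=|X\setminus X_q|/|X_q|$. All arcs of $X_i$ have equally many links to $Y_{i-1}$. Each therefore has at most
$$e_{i-1}/|X_i|\le2e_i/|X_q|$$
links to $Y_i$. The corresponding bound holds for the arcs of $Y_i$. Removing the arcs that do not survive leaves
$$e_q\ge e_i\,(1-2\varepsilon_X-2\varepsilon_Y).$$
The amount sent from $X$ to $Y$ is $g(X,Y)e_q/e_i$. The dummy classes have $\varepsilon_X=0$, so by (4) the total shortfall is at most
$$\sum_{X,Y}2g(X,Y)(\varepsilon_X+\varepsilon_Y)=4\sum_Xg(X)\varepsilon_X\le\frac{4dF}K.$$

Each unit of shortfall creates at most one unit of imbalance at the head of a thin arc and one at the tail of a thin arc. With the dummy arcs counted, the absolute imbalances at all nodes, including $\sigma$, thus sum to at most $8dF/K$. The first dummy arc carries $F/2$ into $\sigma$. Hence
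$$\mathrm{gain}(h_0)\ge F/2-8dF/K\ge F/10.$$

*The load.* On thin arcs $h_0\le u$ by (4). Let $e$ be a thick arc. Say that a pair $(X,Y)$ *meets* $e$ if some link in $X_q\times Y_q$ is realized by a thick path through $e$.

A route of positive weight has at most one consecutive pair that meets $e$. Suppose it had two, $(X,Y)$ and later $(X',Y')$. Joining the two thick paths at $e$ shows that $X$ is adjacent to $Y'$. The route could then skip $Y$, which would preserve (4) and lower $\sum_Xg(X)$.

The pairs that meet $e$ therefore have total weight at most $F/2$. A shortest path uses $e$ at most once, so $h_0(e)\le F/2\le Ku(e)$. It follows that $h=h_0/K$ satisfies $0\le h\le u$ and has gain at least $F/(10K)=F/(200(d+1))$.

*Invariance.* For every threshold, the links are determined by the powers $B^0,\dots,B^m$ of the adjacency matrix of the thick arcs, counted with multiplicity. By Proposition 3 these powers are $(t+O(\log m))$-invariant. Each of the $q$ refinements adds one to the depth.

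The amount sent along a link depends only on the classes of its two arcs in $\Pi_q$. So the total amount $M(z,z')$ sent from node $z$ to node $z'$ is also $(t+O(\log m))$-invariant.

Let $M_j(z,z')=M(z,z')/B^j(z,z')$ if the thick distance from $z$ to $z'$ is $j$, and let it be $0$ otherwise. On a thick arc from $x$ to $x'$, the value of $h_0$ is the $(x,x')$ entry of
$$\sum_{j,j'\ge0}(B^j)^T\,M_{j+j'+1}\,(B^{j'})^T.$$
Hence $h$ is $(t+O(\log m))$-invariant. Let $\Pi'$ be $\Pi_q$, without the dummy arcs, refined by the values of $h$. ∎

### 6.3 Counting the stages

We now sum the progress, using Hopcroft's halving argument [14].

**Lemma 15.** *Let $t\ge3$ and $\beta\ge1$. Suppose that a $2$-invariant set $C'$ of constraints has a $t$-invariant certificate with gap at most $2^\beta$. Then it has a certificate with gap less than $1$ that is $\bigl(t+O(\sqrt{\beta m}\,\log^{3/2}m)\bigr)$-invariant.*

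*Proof.* Start with the partition of the arcs by capacity, which is $(t+1)$-invariant. In each *stage*, apply Lemma 14, update the certificate by Proposition 13, and refine $\Pi'$ by the new capacities.

A stage adds $O(\log m)$ to the depth. If the partition does not change, the stage adds nothing. Indeed, $h$ is then constant on the old classes, and the update at a port uses only arcs of the same constraint. The partition changes at most $m$ times.

Let $d_1,\dots,d_T$ be the numbers supplied by Lemma 14 in the first $T$ stages. The class of an arc can be halved at most $\log_2m$ times, so $\sum_jd_j\le m\log_2m$. Stage $j$ multiplies the gap by at most $1-1/(200R^2(d_j+1))$. By the Cauchy–Schwarz inequality,
$$\sum_{j=1}^T\frac1{d_j+1}\ \ge\ \frac{T^2}{T+m\log_2m}.$$
The gap thus falls below $1$ within $T=O(\beta+\sqrt{\beta m\log m})$ stages. At most $\min(T,m)$ of them add to the depth, and $\min(\beta,m)\le\sqrt{\beta m}$. ∎

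*Proof of Theorem 5.* Let $I$ have length at most $N$. Let $C_j$ be the set of constraints whose weights have at least $2^j$ digits. This set is $2$-invariant and has at most $N/2^j$ members. We have $C_0=C$, and $C_j$ is empty for $j>\log_2N$.

We construct certificates with gap less than $1$ for the sets $C_j$, in order of decreasing $j$. Given one for $C_{j+1}$, extend it by the greedy certificate on $C_j\setminus C_{j+1}$. The new constraints have weights below $2^{2^{j+1}}$. They change both the minimum and the value by $O(N2^{2^{j+1}})$.

Lemma 15 therefore applies with $\beta=O(2^j+\log N)$ and $m=O(N/2^j)$. It restores a gap below $1$ at an additional depth of
$$O\Bigl(\sqrt{N+2^{-j}N\log N}\ \log^{3/2}N\Bigr).$$
Summing over $j$ gives a $t$-invariant certificate $y$ for $C$, with gap less than $1$ and $t=O(\sqrt N\log^{5/2}N)$.

Now let $J\equiv^3_{t+2}I$, and copy $y$ to $J$ according to $t$-types. The result is a certificate, because the type of a constraint determines $\phi_c$. The $(t+1)$-type of a variable determines the numbers $y_z$ at its nodes, so the two certificates have the same value. The constant term in (2) is also the same for both instances.

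Hence $\mathrm{Opt}(J)>\mathrm{Opt}(I)-1$. Optima are integers, and the roles of $I$ and $J$ can be exchanged, so $\mathrm{Opt}(I)=\mathrm{Opt}(J)$. The lower bound was derived from Lemma 8. ∎

## 7 Conclusion

Quantifier depth divides the finite-valued languages of bounded counting width into the separable ones and the rest. For the rest, with a fixed number $k\ge3$ of variables, the depth is linear in the size of the instance. If the language is also submodular, the depth is the square root of the bit-length, up to logarithmic factors.

We do not know whether the square-root bound holds for every language solved by the BLP. The proof of Lemma 14 treats large residual capacities by reachability, and we have no substitute for this outside the submodular case. Skew bisubmodular languages, and submodular languages on non-distributive lattices, are the first cases to consider.

Unit weights also remain open. For submodular languages, Theorem 5 then gives depth $\tilde O(\sqrt n)$, but our lower bound does not apply. Theorem 7 shows that any lower bound beyond polylogarithmic would need colour classes of more than polylogarithmic size. It would be interesting to know whether polylogarithmic depth determines the minimum cut of every unweighted directed graph.
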